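# Adversarially Robust Logistic Regression over Intersecting Wasserstein Balls with Subquadratically Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Selvi et al. (2025) train adversarially robust logistic regression over the intersection of two Wasserstein balls, centered at datasets with $N\le\widehat N$ instances and $n$ features. Their main theorem is a safe convex relaxation of size $\Theta(nN\widehat N)$, whose approximation ratio we show to be unbounded. We construct safe relaxations that are asymptotically smaller and arbitrarily accurate. For the Euclidean metric, in any dimension, the size is $\widetilde O(\widehat NN^{1-\delta/10}+n\widehat N)$ for each fixed accuracy $\delta$. For every $\ell_q$-metric and data of bounded doubling dimension, it is nearly linear. The error is at most the effect of enlarging both radii by $4\delta$ times their sum, plus any prescribed additive term. When the balls overlap strictly, this gives a ratio arbitrarily close to one for all classifiers simultaneously. For the $\ell_1$- and $\ell_2$-metrics we also train in subquadratic time, and show that a ratio guarantee in such time requires strict overlap under the Orthogonal Vectors Hypothesis.

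## 1 INTRODUCTION

A classifier trained on a small sample faces two risks at deployment: the sample may misrepresent the population, and an adversary may perturb the test features. Selvi et al. (2025) guard logistic regression against both. They minimize the worst-case adversarial loss over all distributions that are close to a training set and also to an auxiliary dataset.

Their main theorem replaces this problem by a convex program that is *safe*, meaning that its value bounds the worst-case loss from above. The program has vector variables for every pair of a training and an auxiliary instance, and the authors leave avoiding these $N\widehat N$ groups of constraints to future work. It also comes with no error bound.

We address both limitations together. We group the pairs into blocks $I\times J$ and replace the $|I||J|$ constraints of a block by a number proportional to $|I|+|J|$. The resulting violations are proportional to transport distances, so a small increase in the price of transport removes them. For fixed accuracy, the programs compare as follows.

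| Program | Setting | Size | Error |
|---|---|---|---|
| Selvi et al., Theorem 1 | any $q$ | $\Theta(nN\widehat N)$ | no guarantee |
| Our Theorem 1(i) | $q=2$, any dimension | $\widetilde O(\widehat NN^{1-\delta/10}+n\widehat N)$ | arbitrarily small |
| Our Theorem 1(ii) | any $q$, bounded doubling dimension | $\widetilde O(n\widehat N)$ | arbitrarily small |

Section 2 reviews earlier work and Section 3 states the problem. Section 4 turns inexact constraints into safe bounds. Section 5 gives the main result, and Section 6 treats approximation ratios and running time. Notation and proofs are in the appendices.

## 2 RELATED WORK

**Intersecting Wasserstein balls.** Awasthi et al. (2022) approximate a two-ball logistic model with an error proportional to the distances between instances. Wang et al. (2024) and Rychener et al. (2024) prove duality theorems and exact reformulations for piecewise concave losses. Applied to a piecewise linear approximation of the logloss, these reformulations reach any additive accuracy. All these programs have constraints for every pair of instances.

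**Relaxations of linear size.** Şen et al. (2026) obtain upper bounds whose size is linear in the number of instances, and which improve on enclosing the intersection in a ball around a mixture. Their affine bound links the balls through first and second moments. It is exact in special cases, such as quadratic losses with Gaussian references. We know of no earlier safe program for our problem that combines subquadratic size with arbitrary accuracy.

**Sparse networks for optimal transport.** Our low-dimensional blocks are well-separated pairs (Callahan and Kosaraju, 1995; Talwar, 2004). Sparse geometric graphs were used to approximate transport costs by Cabello et al. (2008). In high dimension, the closest work is by Andoni and Zhang (2023), who build directed $(1+\delta)$-spanners with $N^{2-\Omega(\delta^2)}$ edges by adding abstract intermediate nodes. Our blocks follow their idea. We find near pairs by hashing (Indyk and Motwani, 1998) and far pairs by Gaussian projection (Indyk, 2003). Analyzing the two tests jointly, as in distance-sensitive hashing (Aumüller et al., 2018), makes the saving in the exponent linear in $\delta$. Beretta et al. (2025) obtain a better exponent for computing a single transport cost. Our costs depend on the unknown classifier, so one family of blocks must serve all classifiers.

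## 3 PRELIMINARIES

**The model.** Instances $\xi=(x,y)$ lie in $\Xi=\mathbb R^n\times\{-1,1\}$. For $q\in[1,\infty]$ and $\kappa\in[0,\infty)$, let $\mathrm W$ be the type-1 Wasserstein distance induced by
$$d(\xi,\xi')=\|x-x'\|_q+\kappa\,\mathbf 1[y\ne y'].$$
The empirical distributions $\mathbb P_N$ and $\widehat{\mathbb P}_{\widehat N}$ have atoms $\xi^i=(x^i,y^i)$ and $\widehat\xi^j=(\widehat x^j,\widehat y^j)$. Their roles are symmetric, so we take $N\le\widehat N$. Under $\ell_p$-attacks of strength $\alpha$, the loss is (Selvi et al., 2025, Observation 1)
$$\ell_\beta(x,y)=f(\alpha\|\beta\|_{p^\star}-y\beta^\top x),\qquad f(u)=\log(1+e^u).$$
Given radii $\varepsilon,\widehat\varepsilon>0$ with sum $E=\varepsilon+\widehat\varepsilon$, define
$$R_t(\beta)=\sup\big\{\mathbb E_{\mathbb Q}[\ell_\beta]:\ \mathrm W(\mathbb Q,\mathbb P_N)\le\varepsilon+t,\ \ \mathrm W(\mathbb Q,\widehat{\mathbb P}_{\widehat N})\le\widehat\varepsilon+t\big\}.$$
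The training problem, Inter-ARO, is $\inf_\beta R_0(\beta)$. We assume throughout that the balls intersect.

**Assumption 1.** $\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N})\le E$.

We abbreviate $D_{ij}=\|\widehat x^j-x^i\|_q$, $\kappa_i^l=\kappa\mathbf 1[y^i\ne l]$ and $\widehat\kappa_j^l=\kappa\mathbf 1[\widehat y^j\ne l]$. For multipliers $\lambda,\widehat\lambda\ge0$ we always write $S=\lambda+\widehat\lambda$, and we set
$$F_t=(\varepsilon+t)\lambda+(\widehat\varepsilon+t)\widehat\lambda+\frac1N\sum_is_i+\frac1{\widehat N}\sum_j\widehat s_j .$$

**The static relaxation.** Theorem 1 of Selvi et al. (2025) states that the following program, Inter-ARO$^\star$, is safe. It minimizes $F_0$ over $\beta$, vectors $z_{ij}^l$ and $\lambda,\widehat\lambda,s,\widehat s\ge0$, subject to
$$f\big(\alpha\|\beta\|_{p^\star}-l\beta^\top x^i-z_{ij}^{l\top}(\widehat x^j-x^i)\big)\le s_i+\widehat s_j+\lambda\kappa_i^l+\widehat\lambda\widehat\kappa_j^l,$$
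$$\|l\beta-z_{ij}^l\|_{q^\star}\le\lambda,\qquad\|z_{ij}^l\|_{q^\star}\le\widehat\lambda,$$
for all $i,j$ and $l\in\{-1,1\}$. It can return a useless classifier when a nearly perfect one exists.

**Observation 1.** *Let $q\in\{1,2\}$, $\alpha=0$, $\kappa=1$, $N=\widehat N=1$, $\xi^1=((1,2),1)$, $\widehat\xi^1=((1,-2),1)$ and $\varepsilon=\widehat\varepsilon=2+\rho$ with $\rho>0$. Then Inter-ARO$^\star$ has value $\log2$, and its only optimal classifier is $\beta=0$. In contrast, $\inf_\beta R_0(\beta)\to0$ as $\rho\downarrow0$.*

## 4 SAFE BOUNDS FROM INEXACT CONSTRAINTS

Call $(\lambda,\widehat\lambda,s,\widehat s)$ a *certificate* for $\beta$ if $\lambda,\widehat\lambda\ge0$, $\|\beta\|_{q^\star}\le S$ and, for all $i,j$,
$$G_{ij}(\beta,\lambda,\widehat\lambda):=\sup_{\xi\in\Xi}\big\{\ell_\beta(\xi)-\lambda d(\xi,\xi^i)-\widehat\lambda d(\xi,\widehat\xi^j)\big\}\le s_i+\widehat s_j .$$
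The next statement is a form of the known duality theorem (Wang et al., 2024; Rychener et al., 2024). We prove it for completeness.

**Proposition 1.** *Every certificate for $\beta$ satisfies $F_t\ge R_t(\beta)$ for $t\ge0$. For each $t>0$, some certificate attains equality.*

Here $s$ and $\widehat s$ are free in sign. Requiring them to be nonnegative, as in Proposition 1 of Selvi et al. (2025), preserves safety but can destroy equality (Appendix B.1).

Fix $\delta,\eta\in(0,1]$. Let $\Theta$ and $\mathcal T$ be the uniform grids on $[0,1]$, including the endpoints, with $\lceil2/\eta\rceil$ and $T=\lceil4/\delta\rceil+1$ steps respectively. Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$ and
$$\varphi_{ij}(v,\lambda,\widehat\lambda)=\sup_x\big\{v^\top x-\lambda\|x-x^i\|_q-\widehat\lambda\|x-\widehat x^j\|_q\big\}.$$

**Lemma 1.** *Suppose that $\lambda,\widehat\lambda\ge0$, $\|\beta\|_{q^\star}\le S$, $\omega\ge\alpha\|\beta\|_{p^\star}$, and that for all $i,j,l$ and $\theta\in\Theta$,*
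$$\theta\omega+H(\theta)+\varphi_{ij}(-\theta l\beta,\lambda,\widehat\lambda)-\lambda\kappa_i^l-\widehat\lambda\widehat\kappa_j^l\le s_i+\widehat s_j+\delta S(2D_{ij}+E).\tag{1}$$
*Then $R_0(\beta)\le F_{3\delta E}+\eta$. Conversely, every certificate satisfies (1) without its last term, for $\omega=\alpha\|\beta\|_{p^\star}$.*

It therefore suffices to find few constraints that imply (1) and that certificates satisfy.

## 5 MAIN RESULT

For $q=2$, the function $\varphi_{ij}$ is a maximum of terms in which $i$ and $j$ interact only through $D_{ij}$. This distance does not depend on the classifier.

**Proposition 2.** *Let $q=2$ and $\|v\|_2\le S$. Put $x_\tau=(1-\tau)x^i+\tau\widehat x^j$ and*
$$m(\tau)=\sqrt{\tau\lambda^2+(1-\tau)\widehat\lambda^2-\tau(1-\tau)\|v\|_2^2}\ \in[0,S].$$
*Then*
$$\varphi_{ij}(v,\lambda,\widehat\lambda)=\max_{\tau\in[0,1]}\{v^\top x_\tau-m(\tau)D_{ij}\}.$$
*Restricting $\tau$ to $\mathcal T$ lowers the maximum by at most $\delta SD_{ij}$. If $m(\tau)>0$, the objective defining $\varphi_{ij}$ is at least $v^\top x_\tau-m(\tau)D_{ij}$ at the point $x_\tau+\tau(1-\tau)D_{ij}v/m(\tau)$.*

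We can thus treat pairs at similar distances together.

**Definition 1.** A *block* is a set $I_b\times J_b\subseteq[N]\times[\widehat N]$. The *weight* of a family of blocks is $\sum_b(|I_b|+|J_b|)$. A *$(\delta,r_0)$-cover* of distances $C_{ij}$ is a family of blocks with numbers $r_b$ such that:

- $C_{ij}\le r_b$ for every pair in block $b$;
- every pair lies in some block with $r_b\le(1+\delta)C_{ij}+r_0$.

**Proposition 3.** *Let $C_{ij}$ be the $\ell_1$- or $\ell_2$-distances between $N$ and $\widehat N$ points of $\mathbb R^n$, and let $r_0>0$ and $\vartheta\in(0,1)$. In expected time $\widetilde O(n\delta^{-3}\widehat NN^{1-\delta/10})$, one can compute a family of expected weight $\widetilde O(\delta^{-1}\widehat NN^{1-\delta/10})$ that is a $(\delta,r_0)$-cover with probability at least $1-\vartheta$.*

**The Euclidean program.** Take a $(\delta,\delta E)$-cover of $D_{ij}$. The coefficient $m(\tau)$ is not concave in $(v,\lambda,\widehat\lambda)$, but it is concave once $\nu=\lambda/S$ is fixed. We therefore use one copy of the variables for each $\nu\in\mathcal T$ and combine the copies as in disjunctive programming.

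Let $\mathcal C_\nu$ be the convex cone of tuples $(\chi,\beta,\lambda,\widehat\lambda,s,\widehat s)$ with $\chi\ge0$ and $(\lambda,\widehat\lambda)=(\nu S,(1-\nu)S)$ for which there are scalars $\omega,\sigma,h_{b\theta\tau l}$ and $m_{\theta\tau}\ge0$ such that
$$\begin{aligned}
&\alpha\|\beta\|_{p^\star}\le\omega,\qquad\|\beta\|_2\le\sigma\le S,\\
&\big\|\big(m_{\theta\tau},\ \theta\sqrt{\tau(1-\tau)}\,\sigma\big)\big\|_2\le S\sqrt{\tau\nu^2+(1-\tau)(1-\nu)^2},\\
&-\theta(1-\tau)l\beta^\top x^i-\lambda\kappa_i^l-s_i\le h_{b\theta\tau l}&&\forall i\in I_b,\\
&h_{b\theta\tau l}+\theta\omega+\chi H(\theta)-r_bm_{\theta\tau}-\theta\tau l\beta^\top\widehat x^j-\widehat\lambda\widehat\kappa_j^l\le\widehat s_j&&\forall j\in J_b,
\end{aligned}$$
for all blocks $b$ and $(\theta,\tau,l)\in\Theta\times\mathcal T\times\{-1,1\}$. The program is
$$\inf\Big\{F_{3\delta E}+\eta:\ (1,\beta,\lambda,\widehat\lambda,s,\widehat s)\in\sum_{\nu\in\mathcal T}\mathcal C_\nu\Big\}.\tag{2}$$
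Apart from the attack norm, it has only linear and second-order cone constraints.

**The program for general $q$.** Here each block carries a vector $g_b$ and a number $e_b$ with $\|\widehat x^j-x^i-g_b\|_q\le e_b$ for all its pairs. Every pair must lie in some block with $2e_b\le\delta(2D_{ij}+E)$. We minimize $F_{3\delta E}+\eta$ subject to
$$\begin{aligned}
&\alpha\|\beta\|_{p^\star}\le\omega,\qquad\|\beta\|_{q^\star}\le S,\\
&\|z_{b\theta l}\|_{q^\star}\le\widehat\lambda,\qquad\|\theta l\beta+z_{b\theta l}\|_{q^\star}\le\lambda,\\
&-\theta l\beta^\top x^i-\lambda\kappa_i^l-s_i\le h_{b\theta l}&&\forall i\in I_b,\\
&h_{b\theta l}+\theta\omega+H(\theta)+z_{b\theta l}^\top g_b-e_b\widehat\lambda-\widehat\lambda\widehat\kappa_j^l\le\widehat s_j&&\forall j\in J_b,
\end{aligned}\tag{3}$$
for all blocks $b$ and $(\theta,l)\in\Theta\times\{-1,1\}$.

**Theorem 1 (main).** *Let $\widetilde R(\beta)$ be the optimal value of program (2) or (3) with $\beta$ fixed. Then*
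$$R_0(\beta)\le\widetilde R(\beta)\le R_{4\delta E}(\beta)+\eta\qquad\text{for all }\beta\in\mathbb R^n.$$
*The blocks can be chosen so that:*

*(i) for $q=2$, program (2) has size $\widetilde O(\delta^{-3}\eta^{-1}\widehat NN^{1-\delta/10}+\delta^{-1}n\widehat N)$;*

*(ii) for any $q$, program (3) has size $\widetilde O((2/\delta)^{O(\Delta)}\eta^{-1}n\widehat N)$, where $\Delta=O(n)$ is the doubling dimension of the set of feature vectors.*

Proposition 3 finds the blocks for (i) in subquadratic expected time, with failure probability at most $\vartheta$. If certainty is required, Definition 1 can be checked in polynomial time and the blocks resampled.

## 6 SETTING THE ACCURACY AND TRAINING

We measure the overlap of the balls by
$$\rho=\min\big\{\varepsilon,\ \widehat\varepsilon,\ (E-\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N}))/2\big\}.$$

**Corollary 1.** *If $\rho>0$, then $R_t(\beta)\le(1+t/\rho)R_0(\beta)$ for $t\ge0$, and $R_0(\beta)\ge\rho/(E+\kappa)$. Hence, for $\gamma\in(0,1]$, the choices $\delta=\gamma\rho/(8E)$ and $\eta=\gamma\rho/(2(E+\kappa))$ give*
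$$R_0(\beta)\le\widetilde R(\beta)\le(1+\gamma)R_0(\beta)\qquad\text{for all }\beta.$$

A small program need not be fast to solve. Ours have a network structure that gives subquadratic training time. The algorithm also covers $q=1$, the metric used in the experiments of Selvi et al. (2025), in any dimension.

**Theorem 2.** *Let $q\in\{1,2\}$. A randomized algorithm with expected running time*
$$\widetilde O\big(\mathrm{poly}(n,1/\delta,1/\eta)\,\widehat N^{1+o(1)}N^{1-\delta/10}\big)$$
*returns $\beta$ and $U$ such that, with probability at least $1-\vartheta$,*
$$R_0(\beta)\le U\le\inf_{\beta'}R_{3\delta E}(\beta')+\eta.$$
*With the parameters of Corollary 1, this gives $U\le(1+\gamma)\inf_{\beta'}R_0(\beta')$.*

For a ratio guarantee, the saving in the exponent depends on $\rho/E$. Some such dependence is necessary under the Orthogonal Vectors Hypothesis (see Williams, 2005). This hypothesis says that, for every $c>0$, no randomized algorithm decides in time $M^{2-c}\mathrm{poly}(k)$ whether two sets of $M$ vectors in $\{0,1\}^k$ contain an orthogonal pair with one vector from each set.

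**Proposition 4.** *Assume this hypothesis, and let $q\in\{1,2\}$ and $c>0$. No algorithm with running time $N^{2-c}\mathrm{poly}(n,\log N)$ approximates $\inf_\beta R_0(\beta)$ within any finite factor on all instances with $N=\widehat N$ that satisfy Assumption 1.*

## 7 CONCLUSIONS

Safe and accurate training over two Wasserstein balls does not require a constraint for every pair of instances. Our gains are asymptotic: the accuracy-dependent factors are substantial, and we report no experiments.

Two cases remain open. For $q=1$ in high dimension, we have a subquadratic algorithm but no single subquadratic program that is accurate for all classifiers. For $q\notin\{1,2\}$, our bound is exponential in the doubling dimension.

## References

- A. Andoni and H. Zhang. Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. *FOCS*, 2023.
- M. Aumüller, T. Christiani, R. Pagh and F. Silvestri. Distance-sensitive hashing. *PODS*, 2018.
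- P. Awasthi, C. Jung and J. Morgenstern. Distributionally robust data join. arXiv:2202.05797, 2022.
- L. Beretta, V. Cohen-Addad, R. Jayaram and E. Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. *FOCS*, 2025.
- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
- S. Cabello, P. Giannopoulos, C. Knauer and G. Rote. Matching point sets with respect to the earth mover's distance. *Computational Geometry*, 39, 2008.
- P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42, 1995.
- P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*, 2003.
- P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
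- D. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- Y. Rychener, A. Esteban-Pérez, J. M. Morales and D. Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.
- A. Selvi, E. Kreačić, M. Ghassemi, V. K. Potluru, T. Balch and M. Veloso. Distributionally and adversarially robust logistic regression via intersecting Wasserstein balls. *UAI*, 2025. arXiv:2407.13625.
- B. Şen, A. Selvi, J. Pauphilet and D. Kuhn. Efficient data fusion in distributionally robust optimization. arXiv:2611.34495, 2026.
- K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.
- T. Wang, N. Chen and C. Wang. Contextual optimization under covariate shift: a robust approach by intersecting Wasserstein balls. arXiv:2406.02426, 2024.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

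## A NOTATION

The exponents $p^\star,q^\star$ are conjugate to $p,q$, and $X$ is the largest $\ell_q$-norm of a feature vector. The notation $\widetilde O$ hides factors polylogarithmic in $\widehat N,n,1/\delta,1/\eta,1/\vartheta$ and $2+(X+\alpha+\kappa)/E$. In Proposition 3, the last quantity is replaced by $2+X/r_0$.

The size of a program counts its variables, constraints and nonzero coefficients, with each score $\beta^\top x$ stored in an auxiliary variable. A norm constraint on $\mathbb R^n$ has size $O(n)$. Our running-time bounds charge unit cost for arithmetic, comparisons, elementary functions, and uniform or Gaussian draws.

A finite metric space has doubling dimension at most $\Delta$ if each ball is covered by $2^\Delta$ balls of half the radius. For a matrix $G$, we write $\mathrm{OT}(G)$ for the maximum of $\sum_{ij}\pi_{ij}G_{ij}$ over couplings $\pi$ of the uniform distributions on $[N]$ and $[\widehat N]$. By linear programming duality,
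$$\mathrm{OT}(G)=\min\Big\{\frac1N\sum_is_i+\frac1{\widehat N}\sum_j\widehat s_j:\ s_i+\widehat s_j\ge G_{ij}\ \ \forall i,j\Big\}.\tag{4}$$

## B MISSING PROOFS

### B.1 Proof of Observation 1

Both feature vectors have norm at most $3$, and $f(u)\ge\log2+u/2$. The constraint for $l=1$ gives
$$s_1+\widehat s_1\ge f\big(-(\beta-z)^\top x^1-z^\top\widehat x^1\big)\ge\log2-3S/2.$$
Thus $F_0\ge\log2+S/2\ge\log2+\|\beta\|_{q^\star}/2$. The value $\log2$ is attained at $\beta=0$.

Let $\mathbb Q$ lie in both balls and put $u=x_1-1$. Since $\|x-x^1\|_q+\|x-\widehat x^1\|_q\ge2\sqrt{4+u^2}$, adding the two radius constraints gives
$$\mathbb E_{\mathbb Q}\sqrt{4+u^2}+\mathbb Q[y=-1]\le2+\rho.$$
Hence $\mathbb Q[y=-1]\le\rho$ and, by Jensen's inequality, $\mathbb E|u|\le\sqrt{4\rho+\rho^2}$. As $f$ is 1-Lipschitz and $f(b)=f(-b)+b$, we get for $b>0$
$$R_0((b,0))\le f(-b)+b\big(\rho+\sqrt{4\rho+\rho^2}\big).$$
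This tends to zero for $b=\rho^{-1/4}$. ∎

In this example, a certificate with $s,\widehat s\ge0$ has $F_0\ge2\|\beta\|_{q^\star}$. Evaluating the loss under the equal mixture of the two atoms also gives $F_0\ge R_0(\beta)\ge\log2-\frac32\|\beta\|_{q^\star}$. So $F_0\ge\frac47\log2$, which justifies the remark after Proposition 1.

### B.2 Proof of Proposition 1

Let $\mathbb Q$ be feasible for $R_t$. Gluing optimal couplings gives a random triple $(\xi,i,j)$ with $\xi\sim\mathbb Q$, uniform indices, and
$$\mathbb E\,d(\xi,\xi^i)\le\varepsilon+t,\qquad\mathbb E\,d(\xi,\widehat\xi^j)\le\widehat\varepsilon+t.\tag{5}$$
Taking expectations in the certificate inequalities gives $\mathbb E_{\mathbb Q}[\ell_\beta]\le F_t$. Certificates exist because the loss is Lipschitz in $x$, so $R_t(\beta)$ is finite.

Now let $t>0$. Maximize $\mathbb E\,\ell_\beta(\xi)$ subject to (5) over the convex set of finitely supported laws of $(\xi,i,j)$ with uniform indices. The value is at most $R_t(\beta)$. To obtain a strictly feasible law, couple the two datasets optimally and set $\xi=\widehat\xi^j$ with probability $\varepsilon/E$ and $\xi=\xi^i$ otherwise.

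By Lagrange duality under this Slater condition (Luenberger, 1969, §8.3), there are $\lambda,\widehat\lambda\ge0$ for which the value equals
$$(\varepsilon+t)\lambda+(\widehat\varepsilon+t)\widehat\lambda+\mathrm{OT}(G(\beta,\lambda,\widehat\lambda)).$$
The product coupling shows that every $G_{ij}$ is finite. Sending $x$ to infinity in the direction of steepest loss then gives $\|\beta\|_{q^\star}\le S$. Finally, (4) supplies a certificate with $F_t\le R_t(\beta)$. ∎

### B.3 Proof of Lemma 1

For $u\in\mathbb R$ and $\theta^*=f'(u)$, the quantity $f(u)-\theta u-H(\theta)$ is the relative entropy of Bernoulli$(\theta)$ with respect to Bernoulli$(\theta^*)$. It is nonnegative, which proves the converse statement. It is also at most $(\theta-\theta^*)^2/(\theta^*(1-\theta^*))$.

If $\theta^*\le1/2$, round it down to $\theta\in\Theta$. Then $|\theta-\theta^*|\le\min\{\theta^*,\eta/2\}$, so this bound is at most $\eta$. The case $\theta^*>1/2$ is symmetric. Therefore (1) implies
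$$G_{ij}(\beta,\lambda,\widehat\lambda)\le s_i+\widehat s_j+2\delta SD_{ij}+\delta SE+\eta.$$
Since $d(\xi,\xi^i)+d(\xi,\widehat\xi^j)\ge D_{ij}$, adding $2\delta S$ to both multipliers lowers $G_{ij}$ by at least $2\delta SD_{ij}$. Adding $\delta SE+\eta$ to each $s_i$ then produces a certificate. Its objective at $t=0$ is $F_0+3\delta SE+\eta=F_{3\delta E}+\eta$, and Proposition 1 applies. ∎

### B.4 Proof of Proposition 2

Write $D=D_{ij}$, $r=\|x-x^i\|_2$ and $\widehat r=\|x-\widehat x^j\|_2$. For $\tau\in(0,1)$ put $\Lambda_\tau^2=\lambda^2/(1-\tau)+\widehat\lambda^2/\tau\ge S^2$. Expanding the squares gives two standard identities:
$$\lambda r+\widehat\lambda\widehat r=\inf_{0<\tau<1}\Lambda_\tau\sqrt{(1-\tau)r^2+\tau\widehat r^2},$$
$$(1-\tau)r^2+\tau\widehat r^2=\|x-x_\tau\|_2^2+\tau(1-\tau)D^2.$$
With $w=x-x_\tau$, they yield
$$\varphi_{ij}=\sup_{0<\tau<1}\Big\{v^\top x_\tau+\sup_w\Big[v^\top w-\Lambda_\tau\sqrt{\|w\|_2^2+\tau(1-\tau)D^2}\Big]\Big\}.$$
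Note that $m(\tau)^2=\tau(1-\tau)(\Lambda_\tau^2-\|v\|_2^2)\ge0$. By the Cauchy–Schwarz inequality, the bracket is at most $-m(\tau)D$. Equality holds at $w=\tau(1-\tau)Dv/m(\tau)$ if $m(\tau)>0$, and in the limit along $v$ otherwise. Continuity in $\tau$ proves the formula. The same computation proves the last assertion for $0<\tau<1$, and the endpoints are immediate.

For the grid, we distinguish two cases.

- If $\|v\|_2\le|\lambda-\widehat\lambda|$, then
$$m(\tau)^2-(\tau\lambda+(1-\tau)\widehat\lambda)^2=\tau(1-\tau)\big((\lambda-\widehat\lambda)^2-\|v\|_2^2\big)\ge0.$$
Thus $m$ lies above its chord, and the maximum is attained at $0$ or $1$.
- Otherwise there are $a_0,a_1\in\mathbb R^2$ with norms $\widehat\lambda,\lambda$ and $\|a_0-a_1\|_2=\|v\|_2$. Then $m(\tau)=\|(1-\tau)a_0+\tau a_1\|_2$, so the maximand is $2SD$-Lipschitz. Rounding $\tau$ to the nearest grid point loses at most $SD/T\le\delta SD$. ∎

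### B.5 Proof of Proposition 3

Put $c=(1+\delta)^{1/3}$ and $K=(2N)^{1/(2\sqrt c)}$. Convexity and $2^{-1/6}<0.9$ give $(1+\delta)^{-1/6}\le1-\delta/10$. Hence $K^2\le2N^{1-\delta/10}$.

We start with $\ell_1$-distances and one scale $r>0$. The aim is to cover every pair with $C_{ij}\le r$ and no pair with $C_{ij}>cr$.

**Two random tests.** In each coordinate, sort the values of all points and consider the gaps between consecutive values. Write $u=C_{ij}/r$.

First, cut each gap of length $g$ independently with probability $1-K^{-g/r}$. Points separated by no cut in any coordinate form a cell. A pair shares a cell with probability exactly $K^{-u}$.

Second, assign each gap of length $g$ an independent $\mathcal N(0,g)$ variable. Let $\Gamma(x)$ be the sum of these variables over the gaps below $x$ in all coordinates. Then $\Gamma(\widehat x^j)-\Gamma(x^i)\sim\mathcal N(0,C_{ij})$. Say that $\Gamma$ *flags* the pair if this difference is at least $\sqrt{2cr\log K}$. The Gaussian tail bounds show that the flag probability is at most $K^{-c/u}$, read as zero for $u=0$. For $u\ge c$, it is at least
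$$p_0=\big(\sqrt{2\pi}\,K(1+\sqrt{2\log K})\big)^{-1}.$$

For $a\ge1$, draw $L_1=\lceil aK\rceil$ partitions and $L_2=\lceil a/p_0\rceil$ functions $\Gamma$, all independently. With probability at least $1-N\widehat Ne^{-a}$, every pair with $u\le1$ shares a cell in some partition and every pair with $u>c$ is flagged by some function.

**Listing the far pairs in cells.** For each partition and each function, list the flagged pairs that share a cell. Sorting each cell by $\Gamma$ does this in time $\widetilde O(\widehat N)$ plus the length of the list. Compute the distance of each listed pair, and call the pair *forbidden* if the distance exceeds $cr$.

Since $u+c/u\ge2\sqrt c$, the expected number of times a given pair is listed is at most
$$L_1L_2K^{-u-c/u}\le L_1L_2K^{-2\sqrt c}=\frac{L_1L_2}{2N}.$$
This holds at every distance. The lists therefore have expected total length at most $L_1L_2\widehat N$.

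**Forming blocks.** Consider a cell with index sets $I,J$, and build a balanced binary tree with leaves $J$. If $i\in I$ has $k_i$ forbidden partners in the cell, its other partners form at most $k_i+1$ intervals of leaves. Each interval is a union of $O(\log(2\widehat N))$ subtrees. For each subtree, form a block from its leaves and the indices $i$ that use it, and set $r_b=cr$.

These blocks contain exactly the non-forbidden pairs of the cell, and their weight is $\widetilde O(|I|+|J|+\sum_ik_i)$. Summing over cells and partitions gives expected weight $\widetilde O(L_1L_2\widehat N)=\widetilde O(a^2K^2\widehat N)$. The expected time is $O(n)$ times this bound. On the event above, the blocks achieve the stated aim.

**All scales.** Use $r=r_0/c,\ r_0,\ cr_0,\dots$ up to the first value above $4X$. There are $\widetilde O(1/\delta)$ scales, and a logarithmic $a$ makes the total failure probability at most $\vartheta/2$. At the smallest scale with $r\ge C_{ij}$, the pair lies in a block with $r_b\le\max\{r_0,c^2C_{ij}\}$. This proves the $\ell_1$ case.

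**Euclidean distances.** If $Z$ is a $k\times n$ standard Gaussian matrix, Gaussian concentration gives, for $x\ne0$,
$$\Pr\Big[\Big|\frac{\|Zx\|_1}{k\sqrt{2/\pi}}-\|x\|_2\Big|>\zeta\|x\|_2\Big]\le2e^{-k\zeta^2/\pi}.$$
Take $\zeta=(c-1)/(c+1)$ and $k=\widetilde O(\delta^{-2})$. After rescaling, all embedded $\ell_1$-distances lie in $[C_{ij},cC_{ij}]$ with probability at least $1-\vartheta/2$. Applying the construction above to them gives a cover with stretch $c^3=1+\delta$, within the stated time. ∎

### B.6 Proof of Theorem 1

**Safety of (2).** Consider a tuple in $\mathcal C_\nu$. Fix $i,j,\theta,l$, put $v=-\theta l\beta$, and choose a block containing $(i,j)$ with $r_b\le(1+\delta)D_{ij}+\delta E$. The cone constraints give $0\le m_{\theta\tau}\le m(\tau)\le S$, so
$$r_bm_{\theta\tau}\le m(\tau)D_{ij}+\delta S(D_{ij}+E).$$
Add the block inequalities for $i$ and $j$, maximize over $\tau\in\mathcal T$, and apply Proposition 2. This gives (1) with $\chi H(\theta)$ in place of $H(\theta)$.

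Now sum over $\nu$. The weights $\chi$ sum to one, norms are subadditive, and $\varphi_{ij}$ is subadditive because it is a supremum of linear functions. The sum therefore satisfies the hypotheses of Lemma 1, and $R_0(\beta)\le\widetilde R(\beta)$.

**Accuracy of (2).** Take a certificate with $F_{4\delta E}=R_{4\delta E}(\beta)$. If $S>0$, put $a=S/(T-1)$ and replace the multipliers by
$$\lambda'=a\lceil\lambda/a\rceil,\qquad\widehat\lambda'=Ta-\lambda'.$$
Neither multiplier decreases, so we still have a certificate. Their sum increases by $a$, and $\nu=\lambda'/(Ta)$ lies in $\mathcal T$. The objective $F_{3\delta E}$ increases by at most $4Ea\le\delta ES$, so it is now at most $R_{4\delta E}(\beta)$. If $S=0$, keep the certificate and take any $\nu$.

Set $\chi=1$, $\omega=\alpha\|\beta\|_{p^\star}$, $\sigma=\|\beta\|_2$ and $m_{\theta\tau}=m(\tau)$, computed with the new multipliers. Give each $h_{b\theta\tau l}$ the smallest value allowed by the inequalities for $i\in I_b$. Since $r_b\ge D_{ij}$ throughout the block, Proposition 2 and the converse in Lemma 1 give the inequalities for $j\in J_b$. Taking all other copies to be zero yields a feasible point of (2).

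**Size of (2).** By Proposition 3 with $\vartheta=1/2$ and Markov's inequality, a cover of the stated weight exists. Each of the $O(1/\delta)$ copies has $O(1/(\delta\eta))$ inequalities per unit of weight, each with $O(1)$ nonzero coefficients. Its scores and norms take size $O(n\widehat N)$. This proves (i).

**Safety and accuracy of (3).** The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates (Rockafellar, 1970, Theorem 16.4). As in Selvi et al. (2025), this gives
$$\varphi_{ij}(v,\lambda,\widehat\lambda)=v^\top x^i+\min_{z\in\mathcal Z}z^\top(\widehat x^j-x^i),\qquad\mathcal Z=\{z:\|z\|_{q^\star}\le\widehat\lambda,\ \|v-z\|_{q^\star}\le\lambda\}.$$
For $z\in\mathcal Z$ and $(i,j)$ in block $b$, we have $|z^\top(\widehat x^j-x^i-g_b)|\le e_b\widehat\lambda$.

For safety, add the two inequalities of a block containing $(i,j)$ with $2e_b\le\delta(2D_{ij}+E)$. This gives (1), so Lemma 1 applies.

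For accuracy, take a certificate with $F_{3\delta E}=R_{3\delta E}(\beta)$, and let $z_{b\theta l}$ minimize $z^\top g_b$ over $\mathcal Z$ for $v=-\theta l\beta$. Throughout the block,
$$v^\top x^i+z_{b\theta l}^\top g_b-e_b\widehat\lambda\le\varphi_{ij}(v,\lambda,\widehat\lambda).$$
By the converse in Lemma 1, the smallest admissible $\omega$ and $h_{b\theta l}$ make (3) feasible. Hence $\widetilde R\le R_{3\delta E}+\eta\le R_{4\delta E}+\eta$.

**Size of (3).** Use the scales $r=E,2E,4E,\dots$ up to the first value above $2X$. At each scale, choose a maximal $(\delta r/4)$-separated set of feature vectors as centers, and assign each point to a nearest center. For each ordered pair of centers $o,\widehat o$ within distance $2r$, including $o=\widehat o$, form the block of training points assigned to $o$ and auxiliary points assigned to $\widehat o$. Set $g_b=\widehat o-o$ and $e_b=\delta r/2$.

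At the smallest scale with $r\ge D_{ij}$, the centers of $x^i$ and $\widehat x^j$ are within distance $2r$, and $2e_b=\delta r\le\delta(2D_{ij}+E)$. The blocks thus have the required properties. By the doubling property, each center has $(2/\delta)^{O(\Delta)}$ centers within distance $2r$. The total weight is therefore $\widetilde O((2/\delta)^{O(\Delta)}\widehat N)$, and (ii) follows. ∎

### B.7 Proof of Corollary 1

The radii $\varepsilon-\rho$ and $\widehat\varepsilon-\rho$ are nonnegative, and their sum is at least the distance between the empirical distributions. Some mixture $\mathbb Q_0$ of those distributions therefore lies in both smaller balls.

If $\mathbb Q$ is feasible for $R_t$, convexity of $\mathrm W$ makes $(\rho\mathbb Q+t\mathbb Q_0)/(\rho+t)$ feasible for $R_0$. Since the loss is nonnegative, $R_0\ge\rho R_t/(\rho+t)$.

Next, flip the label under $\mathbb Q_0$ independently with probability $a=\rho/(E+\kappa)\le1/2$. This costs at most $a\kappa\le\rho$, so the resulting distribution is feasible for $R_0$. Because $\ell_\beta(x,1)+\ell_\beta(x,-1)\ge2\log2>1$, its expected loss is at least $a$. Substituting both bounds in Theorem 1 completes the proof. ∎

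### B.8 Proof of Theorem 2

We prove the bound with $3\eta$, which suffices after rescaling $\eta$. For $\zeta=(\beta,\lambda,\widehat\lambda)$, define the closed convex function
$$\Psi(\zeta)=(\varepsilon+3\delta E)\lambda+(\widehat\varepsilon+3\delta E)\widehat\lambda+\mathrm{OT}(G(\zeta)).$$
By Proposition 1, $\inf\Psi=\inf_\beta R_{3\delta E}(\beta)$ and $\Psi\ge3\delta ES$. Since $\Psi(0)=\log2$, a minimizer $\zeta^*$ lies in
$$\mathcal D=\{\zeta:\ \lambda,\widehat\lambda\ge0,\ \|\beta\|_{q^\star}\le S\le1/(\delta E)\}.$$
On $\mathcal D$ we have $|\beta^\top x|\le\lambda\|x-x^i\|_q+\widehat\lambda\|x-\widehat x^j\|_q+SX$. Hence $0\le\Psi\le\overline\Psi:=1+(4E+X+\alpha n)/(\delta E)$ there.

**Layers.** Fix $\zeta$ in the interior of $\mathcal D$. Put $\omega=\alpha\|\beta\|_{p^\star}$ and $v=-\theta l\beta$. We define matrices $A_i+B_j-C_{ij}$, called layers. For $q=2$ there is one for each $(\theta,\tau,l)$:
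$$A_i=\theta\omega+H(\theta)+(1-\tau)v^\top x^i-\lambda\kappa_i^l,\qquad B_j=\tau v^\top\widehat x^j-\widehat\lambda\widehat\kappa_j^l,\qquad C_{ij}=m(\tau)D_{ij}.$$

For $q=1$, the supremum defining $\varphi_{ij}$ separates over coordinates. As $|v_k|\le S$, it is attained with $x_k\in\{x_k^i,\widehat x_k^j\}$. Put $c_k^\pm=\min\{\widehat\lambda,\lambda\mp v_k\}$, $u_k=(c_k^+-c_k^-)/2$ and $w_k=(c_k^++c_k^-)/2$. Comparing the two candidates gives
$$\varphi_{ij}=(v+u)^\top x^i-u^\top\widehat x^j-\sum_kw_k|\widehat x_k^j-x_k^i|.$$
Moreover, $2w_k=\min\{2\lambda,2\widehat\lambda,S-|v_k|\}\in[0,2S]$. There is one layer for each $(\theta,l)$:
$$A_i=\theta\omega+H(\theta)+(v+u)^\top x^i-\lambda\kappa_i^l,\qquad B_j=-u^\top\widehat x^j-\widehat\lambda\widehat\kappa_j^l,\qquad C_{ij}=\sum_kw_k|\widehat x_k^j-x_k^i|.$$

In both cases the layers have three properties.

(a) $C_{ij}$ is an $\ell_1$- or $\ell_2$-distance between rescaled points, and $C_{ij}\le SD_{ij}$.

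(b) The left side of (1) is at most $\delta SD_{ij}$ plus the largest layer entry at $(i,j)$.

(c) For each layer and pair, we can compute in time $O(n)$ a *witness* $\xi=(x,l)$ with
$$\ell_\beta(\xi)-\lambda d(\xi,\xi^i)-\widehat\lambda d(\xi,\widehat\xi^j)\ge A_i+B_j-C_{ij}.$$

For $q=2$, the witness is the point in Proposition 2, since $m(\tau)>0$ in the interior of $\mathcal D$. For $q=1$, it is the coordinatewise maximizer.

**An oracle.** Using fresh randomness, build a $(\delta,\delta ES)$-cover for each layer. Create a node for each block $b$, with arcs $i\to b$ of profit $A_i$ for $i\in I_b$ and arcs $b\to j$ of profit $B_j-r_b$ for $j\in J_b$. Let $\widetilde G_{ij}$ be the best profit of a path from $i$ to $j$. By (a), (b) and the cover property, any $s,\widehat s$ with $s_i+\widehat s_j\ge\widetilde G_{ij}$ satisfy (1). Lemma 1 and (4) give
$$R_0(\beta)\le(\varepsilon+3\delta E)\lambda+(\widehat\varepsilon+3\delta E)\widehat\lambda+\mathrm{OT}(\widetilde G)+\eta.\tag{6}$$

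The number $\mathrm{OT}(\widetilde G)$ is the largest profit of a flow with supplies $1/N$ and demands $1/\widehat N$. A minimum-cost flow with $M$ arcs and integral data bounded by $L$ can be computed in time $M^{1+o(1)}\mathrm{polylog}\,L$ (van den Brand et al., 2023). Scale the masses by $N\widehat N$ and round the profits to the nearest multiple of $\eta/2$. Each path has two arcs, so this yields a flow of profit at least $\mathrm{OT}(\widetilde G)-\eta$.

Matching inflow with outflow greedily at each block node decomposes the flow into at most $M$ paths. Attach to each path its witness from (c), obtaining a law of $(\xi,i,j)$ with uniform indices. Define
$$\psi(\zeta')=(\varepsilon+3\delta E)\lambda'+(\widehat\varepsilon+3\delta E)\widehat\lambda'+\mathbb E\big[\ell_{\beta'}(\xi)-\lambda'd(\xi,\xi^i)-\widehat\lambda'd(\xi,\widehat\xi^j)\big].$$
This is an explicit convex function with $\psi\le\Psi$. Since $r_b\ge C_{ij}$ on each path, (c) and (6) give $R_0(\beta)\le\psi(\zeta)+2\eta$.

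**Optimization.** Run the central-cut ellipsoid method on $\mathcal D\subset\mathbb R^{n+2}$. At a center outside the interior of $\mathcal D$, cut with a halfspace containing $\mathcal D$. At an interior center $\zeta$, call the oracle, record $\beta$ and $U=\psi(\zeta)+2\eta$, and cut with a subgradient of $\psi$. If that subgradient is zero, then $\psi(\zeta)\le\inf\Psi$ and we stop.

The set $\mathcal D$ has outer-to-inner radius ratio $\mathrm{poly}(n)$. After $O(n^2\log(2n\overline\Psi/\eta))$ steps, the ellipsoid therefore has smaller volume than
$$\mathcal D'=\zeta^*+(\eta/\overline\Psi)(\mathcal D-\zeta^*).$$
Convexity gives $\Psi\le\inf\Psi+\eta$ on $\mathcal D'$. Some $\zeta'\in\mathcal D'$ was removed by a subgradient cut, and at that step
$$\psi(\zeta)\le\psi(\zeta')\le\Psi(\zeta')\le\inf\Psi+\eta.$$
The smallest recorded $U$ is thus at most $\inf\Psi+3\eta$, and it bounds $R_0$ at the corresponding $\beta$.

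Divide the failure probability $\vartheta$ among all covers, and abort a step if its network is infeasible. There are $\widetilde O(n^2)$ steps with $O(1/(\delta\eta))$ layers each, so Proposition 3 gives the running time. The final assertion follows from Corollary 1. ∎

### B.9 Proof of Proposition 4

Let $\mathcal A,\mathcal B$ be two equally large sets of binary vectors. Append $100$ to the vectors of $\mathcal A$ and $010$ to those of $\mathcal B$. Then add $(\mathbf 0,011)$ to $\mathcal A$ and $(\mathbf 0,101)$ to $\mathcal B$. Every new pair has inner product one, so the least inner product $\mu$ is $0$ if an orthogonal pair exists and $1$ otherwise. Let $M$ be the new cardinality, and pad with zeros so that the dimension $k$ makes $3k$ a perfect square.

Encode the bits of $\mathcal A$ by $0\mapsto001$, $1\mapsto111$ and those of $\mathcal B$ by $0\mapsto011$, $1\mapsto000$. Then replace each zero by $-1$. The encoded vectors $a',b'$ all have norm $r=(3k)^{1/q}$, and
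$$\|a'-b'\|_q^q=2^q(k+2a^\top b).$$
Put $L=3k$ if $q=1$ and $L=k+1$ if $q=2$, so that $L\ge r$. The training set consists of the points $(1,a',0)$ and $M-1$ dummies $(1,\mathbf 0,L)$. The auxiliary set consists of the points $(1,b',L)$ and $M-1$ dummies $(1,\mathbf 0,0)$. All labels are $1$, and we take $\kappa=1$ and $\alpha=0$.

A perfect matching has some number $t\ge1$ of edges between non-dummies, each of length at least $L$. It then has $t-1$ edges of length $L$ between dummies and $2(M-t)$ edges of length $r$. So $t=1$ is optimal, and the Wasserstein distance is
$$W_\mu=\frac{2(M-1)r+(2^q(k+2\mu)+L^q)^{1/q}}{2M-1}.$$
Set $\varepsilon=\widehat\varepsilon=W_1/2$, which is rational by the choice of $k$ and $L$. Assumption 1 holds for both values of $\mu$.

If $\mu=0$, then $\rho>0$, and Corollary 1 gives $\inf R_0>0$.

If $\mu=1$, every triple satisfying (5) with $t=0$ has
$$\mathbb E\big[d(\xi,\xi^i)+d(\xi,\widehat\xi^j)\big]\le W_1\le\mathbb E\,d(\xi^i,\widehat\xi^j).$$
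The triangle inequality is therefore tight almost surely. This forces $x_1=1$ and $y=1$, since resetting them to these values would otherwise shorten both distances. Hence $R_0((b,0,\dots,0))=f(-b)$, and $\inf R_0=0$.

Any finite-factor approximation distinguishes the two cases. The instance has $N=\widehat N=2M-1$ and $n=3k+2$, so the supposed algorithm would refute the hypothesis. ∎
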